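\documentclass{article}
\usepackage{times}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{Statistical Inefficiency of Score Matching:\\ A Short Proof by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Score matching fits a probability model without computing its normalizing constant, but it can need far more data than maximum likelihood. Koehler, Heckett and Risteski traced this loss to isoperimetry. They proved that when a distribution in an exponential family has a sparse cut, adding a smoothed indicator of the cut to the sufficient statistics makes score matching inefficient, by a factor proportional to the volume-to-surface ratio of the cut. Their proof rests on a pointwise differential-geometric estimate for the Laplacian of the smoothed indicator. We give a short proof in which that estimate is replaced by an integration by parts and two uses of the Cauchy--Schwarz inequality. The argument does not depend on the choice of mollifier, and it removes the factors exponential in the dimension from both the hypothesis and the conclusion. We also correct a misprint in the original statement, a missing inverse on the Fisher matrix, and show by example that the correction is necessary.
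\end{abstract}

\section{Introduction}

An energy-based model specifies a density only up to normalization, and the unknown normalizing constant makes its likelihood hard to optimize. The score matching estimator of \cite{hyvarinen2005} works with $\nabla_x \log p(x)$, from which the constant disappears. The price is statistical. If two regions of large probability are separated by a region of small probability, their relative weight affects the score only where there are almost no samples.

\cite{koehler2023}, henceforth KHR, quantified this price. Their positive results say that score matching performs well under a log-Sobolev or Poincar\'e inequality, and these already have short proofs. Their central negative result (Theorem 3 in the arXiv version) says that a \emph{sparse cut} makes score matching inefficient as soon as the model contains a statistic $F_2$ which detects the cut. This is the theorem we reprove.

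The main work in the original proof is to show that $F_2$ has a large Laplacian at most points near the cut. KHR write the Laplacian as a surface integral of an explicit mollifier. They then compare the surface with a hyperplane, by following tangent spaces along geodesics, comparing geodesic and Euclidean distances, and bounding the area of small patches from below. We show that all of these steps can be omitted. Only a mean square of second derivatives matters, and integration by parts bounds it below in terms of the energy $\E\|\nabla F_2\|^2$. The same energy controls the length of the test direction, so it cancels from the final ratio.

Our contributions are as follows:
\begin{enumerate}[leftmargin=*]
\item We give a \emph{short proof} of the sparse cut theorem (Section~\ref{sec:proof}). Its only geometric step is a change to normal coordinates around the cut.
\item The proof gives a \emph{stronger statement} (Theorem~\ref{thm:main}). In dimension $d$, the original has a factor $c^d$ in the allowed smoothing width and another in the lower bound. Both become absolute constants.
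\item The statement in KHR has the norm of the Fisher matrix where their proof and their application have the norm of its \emph{inverse}. We prove the theorem with the inverse, and show in Appendix~\ref{app:inverse} that it is false without it.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\begin{defn}[Score matching]
Given samples from a density $p$ on $\R^d$, the score matching estimator is the member $q$ of the model which minimizes the sample average of $\Delta \log q + \frac12\|\nabla \log q\|^2$.
\end{defn}

\paragraph{The Langevin generator.} For a smooth positive density $p$, let $Lf := \Delta f + \langle \nabla \log p, \nabla f\rangle$. If $f,g$ are smooth and $g, \nabla g, \nabla f, Lf$ are bounded, then
\begin{equation}\label{eq:ibp}
\E\langle \nabla g, \nabla f\rangle = -\E[g\, Lf].
\end{equation}
Indeed, the vector field $pg\nabla f$ and its divergence $p(\langle \nabla g,\nabla f\rangle + gLf)$ are both integrable, so the divergence has integral zero. Taking $g=1$ gives $\E Lf = 0$.

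\paragraph{Mollifiers.} Let $\psi_\gamma$ be any smooth probability density which vanishes outside the ball of radius $\gamma$ about the origin. The standard bump function used by KHR is one example. For a measurable set $S$, the function $1_S * \psi_\gamma$ is smooth, has bounded derivatives, and takes values in $[0,1]$. It agrees with $1_S$ at every point whose distance from $\partial S$ is at least $\gamma$.

\paragraph{Reach.} Let $S \subset \R^d$ be a set with smooth boundary, outward unit normal $\nu$, and surface measure $\sigma$ (counting measure if $d=1$). We do not assume that $\partial S$ is compact. Its \emph{reach} $\tau$ is the supremum of the $r$ such that every point within distance $r$ of $\partial S$ has a unique nearest point on $\partial S$. We use its standard description by normal segments \citep[Theorem 4.8(12)]{federer1959}:
\begin{equation}\label{eq:reach}
\text{if $y \in \partial S$ and $|t| < \tau$, then $y$ is the unique point of $\partial S$ nearest to $y + t\nu(y)$.}
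\end{equation}
So for $0<t<\tau$, the open balls of radius $t$ centered at $y - t\nu(y)$ and $y + t\nu(y)$ miss $\partial S$. The first lies inside $S$ and the second outside. Since $\partial S$ passes between these two tangent balls, its principal curvatures $\kappa_1,\dots,\kappa_{d-1}$ (the eigenvalues of the differential of $\nu$) satisfy $|\kappa_i| \le 1/\tau$.

\paragraph{Notation.} Probabilities and expectations are over $X \sim p$. We write $\Sigma_G$ for the covariance matrix of $G(X)$ and $JG$ for the Jacobian of $G$. The operators $\Delta$ and $L$ act on each coordinate of a vector-valued function.

\section{Statistical cost of a sparse cut}\label{sec:result}

\paragraph{Setup.} Consider an exponential family $p_\theta(x) \propto \exp\langle \theta, F(x)\rangle$ with smooth sufficient statistics $F$, and let $p = p_\theta$ be the true distribution. Under the usual regularity conditions, the errors of maximum likelihood and of score matching from $n$ samples, multiplied by $\sqrt n$, are asymptotically centered normal. Their covariances are \citep{vaart1998,forbes2015}
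\begin{equation}\label{eq:cov}
\Gamma_{MLE} = \Sigma_F^{-1}, \qquad \Gamma_{SM} = A^{-1}\Sigma_{LF}A^{-1}, \qquad \text{where } A := \E[(JF)(JF)^T].
\end{equation}
Since $LF = (JF)(JF)^T\theta + \Delta F$, these are the matrices compared by KHR, and from here on we use only the formulas \eqref{eq:cov}.

We start from a family with statistics $F_1 : \R^d \to \R^m$ and true parameter $\theta_1$. So that \eqref{eq:cov} makes sense for this family, $F_1$, $JF_1$ and $LF_1$ are square integrable and $\Sigma_{F_1}$ is invertible. Given a set $S$ with smooth boundary and $0<\Pr(X\in S)<1$, and a width $\gamma>0$, we enlarge the family by one statistic without changing $p$:
\[ F_2 := 1_S * \psi_\gamma, \qquad F := (F_1,F_2), \qquad \theta := (\theta_1,0). \]
The tube around the cut, the surface area of the cut, and the size of $JF_1$ on the tube are denoted
\[ T := \{x : \dist(x,\partial S) \le \gamma\}, \qquad V := \int_{\partial S} p\, d\sigma, \qquad M := \sup_{x \in T}\|(JF_1)_x\|_{OP}. \]

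\begin{theorem}[Sparse cuts make score matching inefficient]\label{thm:main}
Suppose that $\partial S$ has reach $\tau>0$, and that $\delta_1 \in (0,1]$ satisfies
\begin{equation}\label{eq:corr}
\Cov(\langle u_1,F_1\rangle, 1_S)^2 \le (1-\delta_1)\,\Var(\langle u_1,F_1\rangle)\,\Var(1_S) \qquad \text{for all } u_1 \in \R^m.
\end{equation}
Put $\epsilon := 1-\sqrt{1-\delta_1}$, and suppose that
\begin{equation}\label{eq:gamma}
\gamma(1+\|\theta_1\|)M \le \frac18, \qquad \gamma \le \frac{\tau}{8d}, \qquad 4\gamma V \le \epsilon\,\Var(1_S).
\end{equation}
Then in the enlarged family there is a direction $w \ne 0$ such that
\[ \frac{\langle w,\Gamma_{SM}w\rangle}{\langle w,\Gamma_{MLE}w\rangle} \ge \frac{\delta_1}{400\,(1+\|\Sigma_{F_1}^{-1}\|_{OP})}\cdot\frac{\min\{\Pr(X\in S),\Pr(X\notin S)\}}{\gamma V}. \]
\end{theorem}

The last fraction is $1/\gamma$ times the volume-to-surface ratio of $S$. The supremum of that ratio over all cuts is the isoperimetric constant of $p$.

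\begin{remark}[Recovering the original theorem]\label{rem:original}
For an absolute constant $c>0$, KHR assume \eqref{eq:corr} together with
\[ \gamma(1+\|\theta_1\|)M < c^d, \qquad \gamma < \frac{c\tau}{d}, \qquad \delta := 1-\Big(\sqrt{1-\delta_1}+2\sqrt{\gamma V/\Var(1_S)}\Big)^2 > 0. \]
Their proof ends with the bound above, with first factor $\delta c^d/(1+\|\Sigma_{F_1}^{-1}\|_{OP})$. The condition $\delta>0$ says that $4\gamma V < \epsilon^2\,\Var(1_S)$, and $\epsilon \le 1$. So for $c = 1/400$ their hypotheses imply \eqref{eq:gamma}. Since $\delta \le \delta_1$, our conclusion implies theirs. Their displayed statement omits the inverse on $\Sigma_{F_1}$, and Proposition~\ref{prop:inverse} shows that no proof can give that version.
\end{remark}

\paragraph{Proof sketch.} Like KHR, we test $\Gamma_{SM}$ on the last column $w$ of $A$, for which $\langle w,\Gamma_{SM}w\rangle = \E(LF_2)^2$. The last entry of $w$ is $D = \E\|\nabla F_2\|^2$. It dominates the other entries because $F_2$ is on average steeper than $F_1$ in the tube. Since $F_2$ is bounded and $LF_2$ vanishes outside the tube, \eqref{eq:ibp} gives $D^2 \lesssim \Pr(X\in T)\,\E(LF_2)^2$. So the variance of score matching in the direction $w/\|w\|$ is at least of order $1/\Pr(X\in T) \approx 1/(\gamma V)$. The variance of maximum likelihood stays bounded because $F_2$ is close to $1_S$.

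\paragraph{Example application.} KHR apply their theorem to a double well on the line. Theorem~\ref{thm:main} gives the same rate with additional coordinates, uniformly in the dimension.

\begin{corollary}
There are absolute constants $\gamma_0,c_0>0$ with the following property. Let $a \ge 1$ and $d \ge 2$, write $x = (s,z) \in \R\times\R^{d-1}$, and take
\[ F_1(x) = -\Big(U(s),\ \sqrt{1+\|z\|^2}\Big), \qquad U(s) = \frac{(s^2-a^2)^2}{8a^2}, \qquad \theta_1 = (1,1), \]
with $S = \{s>0\}$ and $\gamma = \gamma_0$. Then $\langle w,\Gamma_{SM}w\rangle \ge c_0\, e^{a^2/8}\langle w,\Gamma_{MLE}w\rangle$ for some $w \neq 0$.
\end{corollary}
\begin{proof}
Here $\tau=\infty$, and symmetry in $s$ gives $\Pr(X \in S) = 1/2$ and $\delta_1=1$. For $|s|\le1$ the rows of $JF_1$ are orthogonal and have norm at most $1$, so $M\le1$ when $\gamma \le 1$.

We have $U(s) \ge (|s|-a)^2/8$ everywhere, and $t^2/2 \le U(a+t) \le 25t^2/8$ for $0\le t\le3$. Hence $\int e^{-U} = \Theta(1)$ and $V = \Theta(e^{-a^2/8})$. The events $U\le1$ and $U\ge2$ both have probability $\Omega(1)$, so $\Var(U) = \Omega(1)$.

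The density $q(r) \propto r^{d-2}e^{-\sqrt{1+r^2}}$ of $\|z\|$ satisfies $(\log q)' \ge -1$, so $q(r) \le \int_r^\infty q \le 1$. Thus $\sqrt{1+\|z\|^2}$ falls in any given interval of length $1/10$ with probability at most $\sqrt{1.1^2-1}<1/2$, and its variance is also $\Omega(1)$. The two statistics are independent, so $\|\Sigma_{F_1}^{-1}\|_{OP} = O(1)$. Now \eqref{eq:gamma} holds for a small absolute constant $\gamma_0$, and Theorem~\ref{thm:main} gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We assume the hypotheses of the theorem throughout this section. Outside $T$ the function $F_2$ is locally constant, so $\nabla F_2$ and $LF_2$ vanish there. On $T$ we have $\|\nabla\log p\| \le \|\theta_1\|M \le 1/(8\gamma)$. In particular $LF_2$ is bounded, and \eqref{eq:ibp} applies with $f = F_2$.

\subsection{Lower bounding the variance of score matching}

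The first lemma contains all the geometry we need.

\begin{lemma}\label{lem:tube}
$\Pr(X\in T) \le 3\gamma V \le 4\gamma\,\E\|\nabla F_2\|$.
\end{lemma}
\begin{proof}
The map $(y,t)\mapsto y+t\nu(y)$ sends $\partial S\times[-\gamma,\gamma]$ onto $T$, and it is injective by \eqref{eq:reach}. Its differential sends $\partial_t$ to $\nu$ and stretches the $i$th principal direction by $1+t\kappa_i$. Since $|t\kappa_i| \le 1/(8d)$, its Jacobian $\prod_i(1+t\kappa_i)$ lies in $[7/8,e^{1/8}]$. The bound on $\nabla \log p$ puts $p(y+t\nu(y))/p(y)$ in $[e^{-1/8},e^{1/8}]$. The product $\rho(y,t)$ of these two factors therefore lies in $[3/4,3/2]$, and for $h\ge0$,
\[ \E[h1_T] = \int_{\partial S}\left(\int_{-\gamma}^{\gamma} h(y+t\nu(y))\,\rho(y,t)\,dt\right) p(y)\,d\sigma(y). \]
For $h=1$ the inner integral is at most $3\gamma$. For $h=\|\nabla F_2\|$ it is at least $3/4$, because $F_2$ equals $1$ at $y-\gamma\nu(y)$ and $0$ at $y+\gamma\nu(y)$.
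\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:sm}
Let $w$ be the last column of $A$. Then $w \ne 0$ and $\langle w,\Gamma_{SM}w\rangle \ge 2\|w\|^2/\Pr(X\in T)$.
\end{lemma}
\begin{proof}
Write $w = (w_1,D)$, where $w_1 = \E[(JF_1)\nabla F_2]$ and $D = \E\|\nabla F_2\|^2>0$. Since $A^{-1}w$ is the last coordinate vector and $\E LF_2=0$, formula \eqref{eq:cov} gives $\langle w,\Gamma_{SM}w\rangle = \E(LF_2)^2$. Apply \eqref{eq:ibp} with $g = F_2-\frac12$, and then Cauchy--Schwarz on $T$:
\begin{equation}\label{eq:key}
D^2 = \Big(\E\big[(F_2-\tfrac12)\,1_T\,LF_2\big]\Big)^2 \le \tfrac14\Pr(X\in T)\,\langle w,\Gamma_{SM}w\rangle.
\end{equation}
It remains to show that $\|w\|^2\le2D^2$. Let $N := \E\|\nabla F_2\|$. Cauchy--Schwarz on $T$ and Lemma~\ref{lem:tube} give
\[ N^2 \le \Pr(X\in T)\,D \le 4\gamma ND. \]
Hence $\|w_1\| \le MN \le 4\gamma MD \le D$, as required.
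\end{proof}

\subsection{Upper bounding the variance of maximum likelihood}

\begin{lemma}\label{lem:mle}
$\displaystyle \Sigma_F \succeq \frac{\delta_1}{128}\begin{bmatrix}\Sigma_{F_1}&0\\0&\Var(1_S)\end{bmatrix}$.
\end{lemma}
\begin{proof}
Fix $u=(u_1,u_2) \in \R^m \times \R$, and put $g := \langle u_1,F_1\rangle$ and $Q := \Var(g)+u_2^2\,\Var(1_S)$. By \eqref{eq:corr} and the AM--GM inequality, $2|\Cov(g,u_21_S)| \le (1-\epsilon)Q$. Therefore $\Var(g+u_21_S) \ge \epsilon Q$. Since $|F_2-1_S|\le1_T$, Lemma~\ref{lem:tube} and \eqref{eq:gamma} give
\[ \Var\big(u_2(F_2-1_S)\big) \le 3\gamma Vu_2^2 \le \tfrac34\epsilon Q. \]
By the triangle inequality for standard deviations, $\Var(g+u_2F_2) \ge (1-\sqrt3/2)^2\epsilon Q \ge \epsilon Q/64$. Finally, $\epsilon\ge\delta_1/2$.
\end{proof}

This also confirms that the inverses in \eqref{eq:cov} exist for the enlarged family. The lemma gives $\Sigma_F\succ0$, and $\langle u,Au\rangle=0$ would make $\langle u,F\rangle$ constant, which forces $u=0$.

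\subsection{Combining the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $w$ from Lemma~\ref{lem:sm}, scaled to unit length. Lemmas~\ref{lem:tube} and~\ref{lem:sm} give $\langle w,\Gamma_{SM}w\rangle \ge 2/(3\gamma V)$. Lemma~\ref{lem:mle} gives
\[ \langle w,\Gamma_{MLE}w\rangle \le \frac{128}{\delta_1}\max\Big\{\|\Sigma_{F_1}^{-1}\|_{OP},\ \frac1{\Var(1_S)}\Big\} \le \frac{128}{\delta_1}\cdot\frac{1+\|\Sigma_{F_1}^{-1}\|_{OP}}{\Var(1_S)}. \]
Dividing, and using $\Var(1_S) \ge \frac12\min\{\Pr(X\in S),\Pr(X\notin S)\}$, proves the theorem with $384$ in place of $400$.
\end{proof}

\begin{remark}
When KHR restate their theorem in their appendix, they also record an upper bound on $\Gamma_{MLE}$ by a multiple of $\mathrm{diag}(\Sigma_{F_1}^{-1},1/\Var(1_S))$. The multiple is $1/(1-\delta)$ in that statement and $1/\delta$ in its proof. Lemma~\ref{lem:mle} gives this bound with the multiple $128/\delta_1$, which is the correct order. Indeed, if $\delta_1$ is the largest value allowed by \eqref{eq:corr}, the best multiple tends to $1/\epsilon \in [1/\delta_1,2/\delta_1]$ as $\gamma\to0$.
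\end{remark}

\section{Related work}

Score matching is due to \cite{hyvarinen2005}, and its asymptotic covariance in exponential families to \cite{forbes2015}. Its difficulty with the weights of well-separated components was pointed out by \cite{wenliang2019}, \cite{song2019} and \cite{wenliang2020}.

The closest work is KHR, whose proof is the only earlier proof of the general sparse cut theorem known to us. We keep three of their ideas: the test direction $w$, the use of normal coordinates to estimate the mass of the tube (which goes back to \citealp{weyl1939}), and the comparison of $\Sigma_F$ with a block diagonal matrix. The new part is the proof of Lemma~\ref{lem:sm}, together with the second inequality of Lemma~\ref{lem:tube}. These replace their pointwise bounds on $\nabla F_2$ and $LF_2$, their computations with the mollifier, and the estimates on geodesics, tangent spaces and patch areas which they take from \cite{niyogi2008}. Bounding the energy of $f$ by the $L^2$ norms of $f$ and $Lf$ is a standard device for Markov generators \citep{bakry2014}, and \eqref{eq:key} is this device restricted to the support of $Lf$.

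On the positive side, \cite{pabbaraju2023} apply the upper bound of KHR to polynomial exponential families, and \cite{qin2024} extend it to other diffusions. \cite{nagai2026a,nagai2026b} use the operator $L$ and the identity \eqref{eq:ibp} to characterize when score matching is exactly efficient. For exponential families their condition amounts to invariance of the span of the centered statistics under $L$, and the example in Appendix~\ref{app:inverse} satisfies it approximately. \cite{lutke2026} prove inefficiency for the weight of a mixture of two Gaussians with known means.

\section{Conclusion}

The inefficiency of score matching across a sparse cut comes from a simple property of the cut statistic: it is bounded, and all of its variation takes place on a set of small probability. The main inequality \eqref{eq:key} uses only this property and integration by parts. It would be interesting to carry the rest of the argument over to the Glauber dynamics, where it might give a corresponding lower bound for pseudolikelihood.

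\begin{thebibliography}{99}

\bibitem[Bakry et~al.(2014)]{bakry2014}
D.~Bakry, I.~Gentil, and M.~Ledoux.
\newblock \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Federer(1959)]{federer1959}
H.~Federer.
\newblock Curvature measures. \emph{Transactions of the American Mathematical Society}, 93:418--491, 1959.

\bibitem[Forbes and Lauritzen(2015)]{forbes2015}
P.~G.~M. Forbes and S.~Lauritzen.
\newblock Linear estimating equations for exponential families with application to Gaussian linear concentration models. \emph{Linear Algebra and its Applications}, 473:261--283, 2015.

\bibitem[Hyv\"arinen(2005)]{hyvarinen2005}
A.~Hyv\"arinen.
\newblock Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research}, 6:695--709, 2005.

\bibitem[Koehler et~al.(2023)]{koehler2023}
F.~Koehler, A.~Heckett, and A.~Risteski.
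\newblock Statistical efficiency of score matching: The view from isoperimetry. In \emph{ICLR}, 2023. arXiv:2210.00726.

\bibitem[L\"utke~Schwienhorst et~al.(2026)]{lutke2026}
B.~L\"utke~Schwienhorst, N.~Klein, and J.~Lederer.
\newblock Diffusion-based denoising beats vanilla score matching in parameter estimation: A theoretical explanation. arXiv:2605.22950, 2026.

\bibitem[Nagai and Yano(2026a)]{nagai2026a}
M.~Nagai and K.~Yano.
\newblock The geometry of Stein's method of moments: A canonical decomposition via score matching. arXiv:2603.12843, 2026.

\bibitem[Nagai and Yano(2026b)]{nagai2026b}
M.~Nagai and K.~Yano.
\newblock A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510, 2026.

\bibitem[Niyogi et~al.(2008)]{niyogi2008}
P.~Niyogi, S.~Smale, and S.~Weinberger.
\newblock Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete \& Computational Geometry}, 39:419--441, 2008.

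\bibitem[Pabbaraju et~al.(2023)]{pabbaraju2023}
C.~Pabbaraju, D.~Rohatgi, A.~Sevekari, H.~Lee, A.~Moitra, and A.~Risteski.
\newblock Provable benefits of score matching. In \emph{NeurIPS}, 2023. arXiv:2306.01993.

\bibitem[Qin and Risteski(2024)]{qin2024}
Y.~Qin and A.~Risteski.
\newblock Fit like you sample: Sample-efficient generalized score matching from fast mixing diffusions. In \emph{COLT}, 2024. arXiv:2306.09332.

\bibitem[Song and Ermon(2019)]{song2019}
Y.~Song and S.~Ermon.
\newblock Generative modeling by estimating gradients of the data distribution. In \emph{NeurIPS}, 2019.

\bibitem[van~der Vaart(1998)]{vaart1998}
A.~W. van~der Vaart.
\newblock \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wenliang and Kanagawa(2020)]{wenliang2020}
L.~K. Wenliang and H.~Kanagawa.
\newblock Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.

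\bibitem[Wenliang et~al.(2019)]{wenliang2019}
L.~K. Wenliang, D.~J. Sutherland, H.~Strathmann, and A.~Gretton.
\newblock Learning deep kernels for exponential family densities. In \emph{ICML}, 2019. arXiv:1811.08357.

\bibitem[Weyl(1939)]{weyl1939}
H.~Weyl.
\newblock On the volume of tubes. \emph{American Journal of Mathematics}, 61:461--472, 1939.

\end{thebibliography}

\appendix

\section{The inverse Fisher matrix is necessary}\label{app:inverse}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It justifies the correction made in Remark~\ref{rem:original}.

\begin{prop}\label{prop:inverse}
Let $p$ be the standard Gaussian on $\R$ and let $S=(0,\infty)$. For every $\gamma\in(0,1)$ there are smooth statistics $F_1$ such that $p$ has parameter $\theta_1=(1,0,\dots,0)$, this parameter is interior to the natural parameter space, \eqref{eq:corr} holds with $\delta_1=1/2$, and
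\[ M\le1, \qquad \|\Sigma_{F_1}\|_{OP}\le1, \qquad \Gamma_{SM}\preceq2\Gamma_{MLE} \ \text{ in the enlarged family}. \]
\end{prop}

For any fixed $c>0$, these families satisfy the hypotheses in Remark~\ref{rem:original} once $\gamma$ is small, and $\delta\to1/2$ as $\gamma\to0$. With $\|\Sigma_{F_1}\|_{OP}$ in place of $\|\Sigma_{F_1}^{-1}\|_{OP}$, the claimed lower bound on the variance ratio would grow like $1/\gamma$. The true ratio is at most $2$.

\begin{proof}
Let $R := \max_{w\ne0}\langle w,\Gamma_{SM}w\rangle/\langle w,\Gamma_{MLE}w\rangle$. By \eqref{eq:cov}, an invertible affine change of $F$ leaves $R$ unchanged. Let $h_k$ be the orthonormal Hermite polynomials, so that $Lh_k=-kh_k$, and expand $F_2=\sum_{k \ge 0} b_kh_k$. Integration by parts gives $b_1=\E F_2'>0$ and $\sum_k k^2b_k^2=\E(LF_2)^2<\infty$.

First take $F_1=(-x^2/2,h_3,\dots,h_K)$. Then $F$ is affinely equivalent to $(h_2,\dots,h_K,g)$, where $g := b_1h_1+\sum_{k>K}b_kh_k$. In this basis the matrices $\Sigma_F$, $\Sigma_{LF}$ and $A=-\Cov(F,LF)$ are all diagonal. The variance ratio is $1$ in each coordinate $h_k$. In the last coordinate it is
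\[ \frac{\E g^2\;\E(Lg)^2}{(\E[g\,Lg])^2} = \frac{\big(b_1^2+\sum_{k>K}b_k^2\big)\big(b_1^2+\sum_{k>K}k^2b_k^2\big)}{\big(b_1^2+\sum_{k>K}kb_k^2\big)^2}, \]
which tends to $1$ as $K\to\infty$. Fix $K$ so that $R<2$. The squared correlation of $1_S$ with $h_1$ is $2/\pi$, and $h_1$ is uncorrelated with $F_1$. By Bessel's inequality, the largest squared correlation of $1_S$ with a linear combination of the coordinates of $F_1$ is at most $1-2/\pi<1/2$.

Now replace each statistic $h_k(x)$, $3\le k\le K$, by $\eta\,\chi(x/r)h_k(x)$, where $\eta,r>0$ and $\chi$ is smooth, compactly supported and equal to $1$ near the origin. Every statistic except the first is now bounded, so the true parameter is an interior point. For $\eta=1$, the quantities $\Sigma_F$, $\Sigma_{LF}$, $A$ and $\Cov(F_1,1_S)$ tend to their previous values as $r\to\infty$, by dominated convergence. So we may fix $r$ for which $R<2$ and the largest squared correlation is still below $1/2$. Neither of these two numbers depends on $\eta$. As $\eta\to0$ we have $M\to\gamma<1$ and $\|\Sigma_{F_1}\|_{OP}\to\Var(X^2/2)=1/2$, so any sufficiently small $\eta$ gives the required family.
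\end{proof}

\end{document}
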